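\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\OI}{\mathsf{OI}}
\newcommand{\alg}{\mathcal{A}}
\renewcommand{\paragraph}[1]{\medskip \noindent{\bf #1.}}

\title{Tracking Every Monotone Norm at All Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A {\em one-shot} streaming algorithm can be made correct at all $m$ time steps by running $O(\log m)$ copies of it. Huang, Tai and Yi asked whether {\em tracking} needs this factor. For the frequency moments it has been reduced by analyzing particular sketches. We determine the worst-case price of tracking for the whole class of monotone norms in the cash register model. Any one-shot algorithm that approximates a monotone norm in $s\ge\log m$ bits can be turned, as a black box, into a tracker with essentially the same accuracy and $O(s\log s)$ bits. Thus $\log m$ is replaced by $\log s$, and every monotone norm with a polylogarithmic-space algorithm can be tracked at a cost of $O(\log\log m)$ copies. The bound is tight: for every $\log^2m\le s\le m$, some monotone norm can be approximated in $O(s)$ bits but needs $\Omega(s\log s)$ bits to track, by any algorithm. Finally, the theorem fails without homogeneity. We give a monotone subadditive function that takes $O(\log m)$ bits to compute once and $\Omega(\log^2m)$ bits to track.
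\end{abstract}

\section{Introduction}

A randomized streaming algorithm is called {\em one-shot} if it is likely to be correct at any one given time. It is a {\em tracker} if it is likely to be correct at all times simultaneously. On a stream of length $m$, the median of $O(\log m)$ one-shot algorithms is a tracker, by the union bound. Huang, Tai and Yi \cite{HTY} asked whether this factor can be reduced. They showed that with deletions it cannot, at least for linear sketches. Without deletions, they showed that $O(\log\log m+\log n)$ copies of the standard sketches track $F_p$ for $1<p\le2$, where $n$ is the universe size. For constant accuracy, this was improved to $O(\log\log m)$ copies for $p=2$ \cite{BCIW,BPTree} and then for all $0<p\le2$ \cite{BDN}. Similar results hold for $F_0$ \cite{KNW,Bla}. Each of these proofs studies how one particular sketch fluctuates over time. This leaves the general question open: how much more memory does tracking need than one-shot estimation, when we do not know how the one-shot algorithm works?

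We answer this question for monotone norms. Let $a_1,\dots,a_m\in[n]$ be a stream in the {\em cash register} (insertion-only) model, and let $f^t$ be the frequency vector of its first $t$ items. A norm on $\mathbb R^n$ is {\em monotone} if $\|x\|\le\|y\|$ whenever $|x_i|\le|y_i|$ for all $i$. The class contains all symmetric norms, such as the $\ell_p$, Orlicz and top-$k$ norms, and the mixed norms $\ell_p(\ell_q)$. It also covers every maximum of nonnegative linear functions of the frequencies. Examples are the maximum cut of a multigraph and the largest eigenvalue of a sum of positive semidefinite matrices. We assume that the norms of the unit vectors are known and satisfy $1\le\|e_i\|\le m$.

A {\em $D$-approximation} of a number $y$ is a number in $[y,Dy]$. A one-shot algorithm must output one with probability at least $2/3$ on every fixed stream of length at most $m$. A {\em $D$-tracker} with failure probability $\delta$ must, with probability at least $1-\delta$, output one after every item. Space is the number of bits kept between items, including random seeds. Our lower bounds hold even when random bits are stored for free. Logarithms are in base $2$.

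\paragraph{Our results}
In Section~\ref{sec:upper} we turn any one-shot $D$-approximation of a monotone norm that uses $s\ge\log m$ bits into a $(1+\eps)D$-tracker that uses
\[O\Big(s\log\frac{sD}{\eps\delta}\Big)\]
bits. The one-shot algorithm need not be linear or mergeable, and its errors at different times may be correlated in any way. For constant $D,\eps,\delta$ and $s=(\log m)^{O(1)}$, the overhead is $O(\log\log m)$. So the overhead proved in \cite{BCIW,BPTree,BDN} for the AMS and stable sketches is available for every monotone norm with a small-space algorithm. This includes the symmetric norms shown to have such algorithms in \cite{BBCKY}. Section~\ref{sec:ext} extends the result to bounded deletions and to adaptively chosen streams.

The $\log s$ factor cannot be improved. In Section~\ref{sec:lbnorm}, for every $\log^2m\le s\le m$, we construct a monotone norm with a one-shot $(1+\eps)$-approximation in $O(s)$ bits, for which every $1.9$-tracker needs $\Omega(s\log s)$ bits. When $s=m$, the universe has polynomial size and the union bound is optimal although there are no deletions. The earlier cash register lower bounds that we know of exhibit only a doubly logarithmic factor. They concern linear sketches \cite{HTY}, the AMS sketch \cite{CLN}, and $F_0$ \cite{Bla}. A full logarithmic factor is known to be necessary for a different task, estimating $F_2$ once with polynomially small failure probability \cite{SWZ}.

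In Section~\ref{sec:lbfun} we show that monotonicity and the triangle inequality alone do not suffice. There is a monotone subadditive function that changes value at most once on any stream, and for which tracking raises the space from $O(\log m)$ to $\Omega(\log^2m)$. This function is not explicit, and its universe is exponentially large. We do not know whether the $O(s\log s)$ bound holds for all monotone functions when $s\ge\log n$.

\section{Tracking problem of monotone norms}
\label{sec:upper}

Let $\alg$ be the given one-shot algorithm. A {\em $\gamma$-estimator} is the median of $O(\log(1/\gamma))$ independent copies of $\alg$. On a fixed stream it fails to give a $D$-approximation with probability at most $\gamma$.

\begin{theorem}
\label{thm:main}
Suppose a monotone norm has a one-shot $D$-approximation $\alg$ using $s\ge\log m$ bits. For all $\eps,\delta\in(0,1/2)$, it has a $(1+\eps)D$-tracker with failure probability $\delta$ using $O(s\log\frac{sD}{\eps\delta})$ bits. The tracker only starts, feeds, reads and discards copies of $\alg$.
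\end{theorem}

As in \cite{HTY}, we divide the stream into epochs within which the frequency vector barely moves. We measure the movement in the norm itself, and Lemma~\ref{lem:var} will show that there are then few epochs. In \cite{HTY} the epochs appear only in the analysis, because a linear sketch moves little when its input does. A black box has no such continuity. We can afford to read it only a few times per epoch, so the algorithm has to find the epochs. But noticing that an epoch has ended is itself a tracking problem.

We break this circle with a {\em clock} that ticks at many levels. A tick of level $j$ is evidence that norm about $B^j$ has just arrived, for a parameter $B$. Unless it comes from a single large item, it requires both a tick of level $j-1$ and an independent confirmation on a later part of the stream. False ticks therefore die out geometrically as the level grows, although only one estimator runs at a time. Spreading repetitions over time to save memory is familiar from the heavy hitter algorithms of \cite{BCIW,BPTree}.

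For an interval $I$ of time steps, let its {\em weight} $w(I)$ be the norm of the frequency vector of the items in $I$. Weight is monotone under inclusion and subadditive. Put $L=\lceil\log m\rceil+1$ and $V=CsD^2$, where $C$ is a large absolute constant. The following lemma describes the clock.

\begin{lemma}
\label{lem:clock}
Let $0<\eta\le1/2$ and $B=64L^3/\eta^2$. There is a streaming procedure using $O(s\log(L/\eta))$ bits that emits ticks labeled by integer levels and satisfies the following on every fixed stream.
\begin{enumerate}
\item[(a)] For each fixed interval $I$, with probability at least $1-2\eta$, $I$ contains a tick of every level $j$ with $2LB^{j+1}\le w(I)$.
\item[(b)] For all $t$ and $j$, the expected number of ticks of level $j$ in $[1,t]$ is at most $2V(D\|f^t\|/B^j)^2$.
\end{enumerate}
\end{lemma}

Its proof rests on two further lemmas. The first says that a norm with a small one-shot algorithm cannot absorb many large increments without growing. We use the reduction of \cite{AMS} from multiparty disjointness, with intervals in place of items. In that problem $k$ players hold subsets of $[N]$. The sets are either pairwise disjoint, or have exactly one element common to all and are otherwise disjoint. Suppose the players speak once each, in order. Deciding which case holds with error $1/3$ then takes $\Omega(N/k)$ bits in total, even with public coins \cite{CKS,Gro}.

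\begin{lemma}
\label{lem:var}
If $[1,t]$ contains $N$ disjoint intervals of weight at least $\theta$, then $N\le V(\|f^t\|/\theta)^2$.
\end{lemma}

\begin{proof}
Let $R=\|f^t\|$. We may assume $N\ge1$, so $R\ge\theta$. Put $k=\lfloor DR/\theta\rfloor+1\le2DR/\theta$. If $N\le2k$ we are done. Otherwise discard the $k$ longest intervals, and let the other $N-k$ be the ground set of a $k$-player disjointness instance. Each player feeds $\alg$ the items of the intervals in his set and passes the memory on. The extra copies of a common interval are no longer in total than the discarded intervals, so this stream has length at most $m$.

If the sets are disjoint, its norm is at most $R$ by monotonicity. If they share an interval, its norm is at least $k\theta>DR$ by monotonicity and homogeneity. So $\alg$ distinguishes the two cases, and $ks=\Omega((N-k)/k)$. Hence $N=O(sk^2)$.
\end{proof}

We now define the clock. Let $p$ be the power of two with $\eta/(4L)<p\le\eta/(2L)$, and let $\gamma=1/(2LB^2)$. Consider the binary tree of dyadic subintervals of $[1,2^{L-1}]$. Its root-to-leaf paths have $L$ nodes. The following recursive procedure $\rank(J)$ reads the items of a node $J$ in order. It is a randomized relative of the Horton--Strahler number of a tree.

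\begin{enumerate}
\item If $J$ is a leaf holding item $a$, let $r=\lfloor\log_B\|e_a\|\rfloor$. Emit ticks of levels $0,\dots,r$ and return $r$.
\item Otherwise let $J_0$ and $J_1$ be the left and right halves of $J$. Compute $r=\rank(J_0)$, and {\em mark} $J$ with probability $p$.
\item If $J$ is not marked, return $\max\{r,\rank(J_1)\}$.
\item If $J$ is marked, do not recurse into $J_1$. Instead {\em probe} it: feed its items to a fresh $\gamma$-estimator and read the result at the end of $J_1$. If the result is at least $B^{r+1}$, emit a tick of level $r+1$ and return $r+1$. Otherwise return $r$.
\end{enumerate}

The clock calls $\rank$ on the root and stops when the stream ends. By convention, every time step also carries a tick of every negative level.

For the analysis, draw the mark and the estimator's coins of every node in advance. Then $\rank(J)$ is defined for every node $J$ inside the stream, whether or not the call is executed. It depends only on the coins in the subtree of $J$. Three facts follow directly from the definition.
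\begin{itemize}
\item The call on $J$ is executed if no proper ancestor of $J$ is marked.
\item An executed call that returns $r$ emits ticks of all levels $0,\dots,r$.
\item If $J'\subseteq J$ and no proper ancestor of $J'$ in the subtree of $J$ is marked, then $\rank(J)\ge\rank(J')$.
\end{itemize}

\begin{lemma}
\label{lem:rank}
If $j\ge0$ and $w(J)\ge B^{j+1}$, then $\Pr(\rank(J)\ge j)\ge1-\eta$.
\end{lemma}

\begin{proof}
We use induction on $j$. Ranks are nonnegative, so let $j\ge1$. Call a node in the subtree of $J$ {\em heavy} if its weight is at least $B^j$. A heavy leaf has rank at least $j$. If there is one, then $\rank(J)\ge j$ with probability at least $1-pL\ge1-\eta$.

Suppose no leaf is heavy. The heavy nodes form a tree rooted at $J$. Let $z$ be the number of minimal heavy nodes, so that there are at most $zL$ heavy nodes. Their non-heavy children number at most $zL+1$ and partition $J$. By subadditivity, $B^{j+1}\le w(J)<(zL+1)B^j$, which gives $z-1\ge B/(2L)$. Exactly $z-1$ nodes have two heavy children. Hence there is a set $\mathcal F$ of at least $B/(2L^2)$ such nodes, all of the same depth.

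Let $F\in\mathcal F$ have halves $F_0,F_1$. By induction, $\rank(F_0)\ge j-1$ with probability at least $1/2$. Independently, $F$ is marked with probability $p$, and its estimator returns at least $w(F_1)\ge B^j$ with probability at least $1/2$. When all three happen, $\rank(F)\ge j$. The nodes of $\mathcal F$ have disjoint subtrees, so the probability that none of them has rank at least $j$ is at most
\[\exp\Big(-\frac p4\cdot\frac B{2L^2}\Big)\le e^{-2/\eta}\le\eta/2.\]
If some do, take the leftmost. This choice is independent of the marks at smaller depths. So a proper ancestor of the chosen node is marked with probability at most $pL\le\eta/2$. Outside these two bad events, $\rank(J)\ge j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
Nothing is executed inside a probed interval, so at most one estimator runs at a time. The recursion stores the time and at most $L$ ranks, each at most $2L$. The space is $O(s\log(1/\gamma)+L\log L)=O(s\log(L/\eta))$.

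For (a), let $j$ be the largest level in question. We may assume $j\ge0$. The interval $I$ is a union of at most $2L$ dyadic intervals, so one of them, $J$, has $w(J)\ge B^{j+1}$. With probability at least $1-pL-\eta$, the call on $J$ is executed and returns at least $j$. It then emits all the required ticks.

For (b), let $R=\|f^t\|$ and let $N_j$ count the ticks of level $j$ in $[1,t]$. Every item has norm at least $1$, so $N_j\le t\le VR^2$ by Lemma~\ref{lem:var}. This settles $j\le0$.

Let $j\ge1$. Call a tick of level $j$ {\em false} if it comes from probing an interval of weight less than $B^j/D$. Every other tick of level $j$ comes from an executed leaf or a probed interval of weight at least $B^j/D$. These intervals are disjoint, so Lemma~\ref{lem:var} bounds their number by $V(DR/B^j)^2$.

A false tick at a node $J\subseteq[1,t]$ requires two things. First, the call on $J$ is executed and $\rank(J_0)=j-1$. Then $J_0$ contains a tick of level $j-1$, so at most $LN_{j-1}$ nodes qualify. Second, the estimator of $J$ fails. This has probability at most $\gamma$ and is independent of the first event. Therefore
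\[\E N_j\le V(DR/B^j)^2+\gamma L\,\E N_{j-1}.\]
Since $\gamma LB^2=1/2$, (b) follows by induction on $j$.
\end{proof}

It remains to use the clock to decide when to read an estimate of the whole stream.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=\lceil64V/\eps^2\rceil+2$, and run the clock with $\eta=\delta/(24KL)$. Independently, feed the whole stream to a {\em main} estimator, whose failure probability is fixed below. We read it only at {\em checkpoints}. Time $1$ is a checkpoint. At a checkpoint, let $X$ be the reading, clipped to $[1,Dm^2]$, and let $j$ be the largest integer with
\[2LB^{j+1}\le\eps X/(8D).\]
The next checkpoint is the next time that carries a tick of level $j$. Until then we output $(1+\eps)X$.

We define three good events. For each integer $0\le i<2L$, let $\theta_i=\eps2^i/4$. Cut the stream from left to right into {\em $i$-pieces}, closing a piece as soon as its weight reaches $\theta_i$. The {\em test intervals} of scale $i$ are the closed pieces among the first $K$, together with the last time step of each such piece if that step alone has weight at least $\theta_i$. There are at most $4KL$ test intervals, and they depend only on the stream. The first event is that Lemma~\ref{lem:clock}(a) holds for all of them. It fails with probability at most $\delta/3$.

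Let $t_i$ be the last time with $\|f^t\|<2^{i+2}$, or $0$ if there is none. Let $\lambda_i=\eps2^i/(16LDB^2)$. The {\em candidates} are time $1$, the times $t_i+1$, and, for each $i$, the times in $[1,t_i]$ that carry a tick of some level $j$ with $B^j>\lambda_i$. Summing Lemma~\ref{lem:clock}(b) over these levels bounds the expected number of candidates by
\[Z=1+2L\Big(1+4V\big(64LD^2B^2/\eps\big)^2\Big)=\Big(\frac{sD}{\eps\delta}\Big)^{O(1)}.\]
The second event is that there are at most $3Z/\delta$ candidates. It fails with probability at most $\delta/3$.

The third event is that the main estimator is correct at every candidate. Give this estimator failure probability $\delta^2/(9Z)$. The candidates do not depend on its coins, so given the second event, the third fails with probability at most $\delta/3$. The clock and the main estimator fit in the claimed space.

Assume all three events. We show by induction that every checkpoint is a candidate. Let $\tau$ be a checkpoint that is a candidate, and choose $i$ with $2^i\le\|f^\tau\|<2^{i+1}$. The reading at $\tau$ is correct, so $2^i\le X<D2^{i+1}$. The chosen level $j$ therefore satisfies
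\[2LB^{j+1}\le\theta_i\qquad\text{and}\qquad B^j>\lambda_i.\]

Let $t>\tau$ come before the next checkpoint. Then $(\tau,t]$ has no tick of level $j$, so it contains no test interval of scale $i$. By Lemma~\ref{lem:var}, at most $64V/\eps^2$ closed $i$-pieces lie in $[1,\tau]$. So the piece $P$ containing $\tau+1$, and its successor if there is one, are among the first $K$. Consequently $(\tau,t]$ splits into at most three parts, each of weight less than $\theta_i$: its part before the last step of $P$, that last step, and a prefix of the successor. Hence
\begin{equation}
\label{eq:epoch}
w((\tau,t])<3\theta_i\le\eps\|f^\tau\|.
\end{equation}
In particular $\|f^t\|<2^{i+2}$. So the next checkpoint, if there is one, is at most $t_i+1$. It carries a tick of level $j$, so it is a candidate. This completes the induction.

Finally, if $\tau$ is the last checkpoint up to time $t$, then (\ref{eq:epoch}) gives
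\[\|f^t\|\le(1+\eps)\|f^\tau\|\le(1+\eps)X\le(1+\eps)D\|f^t\|.\qedhere\]
\end{proof}

\section{Tracking with deletions and adaptive streams}
\label{sec:ext}

First allow updates of $\pm1$. Let $f^t$ be the signed frequency vector, and let $g^t$ count the updates to each coordinate regardless of sign. Following \cite{JaW}, call the stream {\em $\alpha$-bounded} if $\|g^t\|\le\alpha\|f^t\|$ for all $t$. Cash register streams are $\alpha$-bounded for every $\alpha\ge1$.

\begin{theorem}
Suppose the algorithm in Theorem~\ref{thm:main} works on all $\alpha$-bounded streams. Then these streams have a $(1+\eps)D$-tracker with failure probability $\delta$ using $O(s\log\frac{sD\alpha}{\eps\delta})$ bits.
\end{theorem}

\begin{proof}
Run the tracker of Theorem~\ref{thm:main} on the unsigned stream, with parameters $\eps/(4\alpha)$ and $\delta/2$. Feed the signed stream to another independent estimator, and read it at the checkpoints. When the three good events hold, there are $(sD\alpha/(\eps\delta))^{O(1)}$ checkpoints. So within the claimed space we can make all readings correct except with probability $\delta/2$. If $\tau$ is the last checkpoint up to time $t$, monotonicity and (\ref{eq:epoch}) give
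\[\|f^t-f^\tau\|\le\|g^t-g^\tau\|\le\frac\eps{4\alpha}\|g^\tau\|\le\frac\eps4\|f^\tau\|.\]
Thus $1+\eps/4$ times the last reading is a $(1+\eps)D$-approximation.
\end{proof}

Now return to the cash register model, but let an adversary choose each item after seeing the earlier outputs. The sketch switching method of Ben-Eliezer, Jayaram, Woodruff and Yogev \cite{BJWY} handles such streams given a tracker for fixed streams. We include their short argument.

\begin{theorem}
If $D=1+\eps$ in Theorem~\ref{thm:main}, then adaptive streams have a $(1+O(\eps))$-tracker with failure probability $\delta$ using $O(\frac s\eps\log\frac1\eps\log\frac s{\eps\delta})$ bits.
\end{theorem}

\begin{proof}
Keep a queue of $k$ independent $(1+3\eps)$-trackers, where $k=O(\eps^{-1}\log\eps^{-1})$ satisfies $(1+\eps)^{k-1}\ge2/\eps$. Also keep a value $Y$, initially $0$. Feed each item to all the trackers and read the front one. If its estimate exceeds $(1+\eps)Y$, {\em switch}: set $Y$ to this estimate, discard the tracker, and append a new one that sees only later items. Output $(1+2\eps)Y$.

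While all readings are correct, $Y\le(1+3\eps)\|f^t\|$, so there are at most $\lambda=O(\eps^{-1}\log m)$ switches. We also have $\|f^t\|\le(1+2\eps)Y$, by induction on $t$. Indeed, suppose the tracker being read was started when the value was $Y'$. The prefix it missed has norm at most $2Y'$. If this prefix is nonempty, $k-1$ switches have happened since, so $2Y'\le\eps Y$. The part it saw has norm at most $(1+\eps)Y$.

Fix all coins except those of one tracker. Until that tracker is discarded, the outputs agree with those of the run in which it never causes a switch. That run does not depend on its coins, so the tracker reads a prefix of a fixed stream. It therefore suffices to give each tracker failure probability $\delta/(\lambda+1)$.
\end{proof}

\section{Communication complexity}

Both lower bounds use the following form of Fano's inequality.

\begin{lemma}
\label{lem:fano}
Let $A$ be uniform in $[T]^N$, let $R$ be independent of $A$, and let $W$ take at most $2^S$ values. Any guess $\hat A$ computed from $(W,R)$ agrees with $A$ on an expected fraction of at most $(S+N)/(N\log T)$ of the coordinates.
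\end{lemma}

\begin{proof}
We have $N\log T-S\le H(A\mid W,R)\le\sum_j\big(1+\Pr(\hat A_j\ne A_j)\log T\big)$.
\end{proof}

We define the {\em online indexing} game $\OI(T,N)$. Alice holds $A\in[T]^N$ and sends Bob one message. Bob then plays up to $T$ rounds. In round $t$ he receives a new index $j_t$ and a value $b_t$, and must say at once whether $A_{j_t}=b_t$. If they are equal, the game ends. Otherwise he is told $A_{j_t}$ and continues. The protocol succeeds if all his answers are right.

This game is a variant of augmented indexing over a large alphabet \cite{JW} and of its multi-query versions \cite{MWY,HTY}. Its special feature is that only the last answer can be ``equal'', and that later inputs certify the earlier answers. This will let us keep the one-shot problem easy.

\begin{lemma}
\label{lem:oi}
If $N\ge12T$, a public-coin protocol for $\OI(T,N)$ that succeeds with probability at least $2/3$ on every input must send at least $\frac N6\log T-N$ bits.
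\end{lemma}

\begin{proof}
Choose $A$ uniformly, choose distinct $j_1,\dots,j_T$ uniformly, and choose each $b_t$ uniformly from $[T]\setminus\{A_{j_t}\}$. For some $t$, the first error occurs in round $t$ with probability at most $1/(3T)$. Let $E$ be the event that there is no error before round $t$. For each index $j$ not used before round $t$, let $\Lambda_j$ be the set of values $b$ for which Bob would answer ``equal'' to $(j,b)$ in that round.

Since $b_t$ is uniform among $T-1$ wrong values,
\[\Pr\big(E\text{ and }\Lambda_{j_t}\not\subseteq\{A_{j_t}\}\big)\le(T-1)/(3T)<1/3.\]
Replacing $b_t$ by $A_{j_t}$ gives a legal input, so $\Pr(E\text{ and }A_{j_t}\in\Lambda_{j_t})\ge2/3$. Hence $\Lambda_{j_t}=\{A_{j_t}\}$ with probability at least $1/3$. As $j_t$ is uniform among the unused indices, Bob can guess an expected third of $A$ just before round $t$.

Apply Lemma~\ref{lem:fano}, where $R$ consists of the coins and the earlier indices, and $W$ consists of the message and the pairs $(b_r,A_{j_r})$ for $r<t$. For a message of $S$ bits we get $S+2T\log T+N\ge\frac N3\log T$.
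\end{proof}

\section{Lower bound of tracking monotone norms}
\label{sec:lbnorm}

\begin{theorem}
\label{thm:lbnorm}
Fix $\eps\in(0,1/2)$. For all large $m$ and all $\log^2m\le s\le m$, there is a monotone norm on $\mathbb R^n$, with $n=m^{O(\log s)}$ and all $\|e_i\|=1$, that has a one-shot $(1+\eps)$-approximation using $O(s)$ bits, while every $1.9$-tracker with failure probability $1/3$ uses $\Omega(s\log s)$ bits. If $s=m$, one can take $n=m^{O(1)}$.
\end{theorem}

In the hard stream, Alice inserts $A$ and Bob inserts a chain of increasingly strong claims about $A$. The norm doubles when a claim is false. A tracker must check every claim as it arrives, whereas a one-shot algorithm needs to check only the strongest.

\begin{proof}
Let $T=\lfloor s^{1/12}\rfloor$, $k=\lceil\log m\rceil$, $G=\lfloor s/(2k)\rfloor$ and $N=Gk=\Theta(s)$. Split $[N]$ into $G$ groups of $k$ coordinates.

\paragraph{The norm}
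A {\em claim of order} $t\in[T]$ consists of $t-1$ assertions ``$A_j=c$'' and one assertion ``$A_j\ne b$'', on $t$ distinct coordinates. Write $P\prec P'$ if $P'$ contains all the equalities of $P$ and, for the inequality ``$A_j\ne b$'' of $P$, an equality ``$A_j=c$'' with $c\ne b$. This is a strict partial order.

There are two kinds of items. A {\em data item} names a group and gives a value in $[T]$ to each of its coordinates. It {\em violates} a claim if one of these values contradicts an assertion of the claim.

For the second kind, let $d=\lceil T\log(NT)\rceil$ and take a prime $q\in[100Td,200Td]$. The {\em code items} are the elements of $[T]\times\mathbb F_q^2$. There are at most $(NT)^T\le q^d$ claims of order $t$, so we can assign them distinct polynomials $\pi_P$ over $\mathbb F_q$ of degree less than $d$. Put $C(P)=\{(t,y,\pi_P(y)):y\in\mathbb F_q\}$. Each such set has $q$ items, and two of them share at most $q/(100T)$. The universe has size $GT^k+Tq^2=m^{O(\log s)}$.

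For a vector $f\ge0$, let $u(P)$ be the average frequency of the items in $C(P)$. Let $v(P)$ be the largest frequency of a data item that violates $P$. An item that violates $P$ also violates every $P'\succ P$, so
\begin{equation}
\label{eq:mono}
P\prec P'\quad\Longrightarrow\quad v(P)\le v(P').
\end{equation}
Let $M$ be the largest of the following quantities: the total frequency of the data items of a group, the frequency of a code item, and the sum of $u(P)$ over an antichain of at most $T$ claims. Note that $u(P),v(P)\le M$. Define
\[\|f\|=\max\Big\{M,\ \max_P\big(u(P)+v(P)\big)\Big\},\]
and extend this to $\mathbb R^n$ by taking absolute values of the coordinates. It is a maximum of nonnegative linear forms in the $|f_i|$, and $\|e_i\|=1$ for all $i$. So it is a monotone norm.

\paragraph{Tracking is hard}
We solve $\OI(T,N)$ with a tracker. Alice inserts the $G$ data items that describe $A$ and sends the memory. In round $t$, Bob forms the claim $P_t$ from the values revealed so far and the assertion ``$A_{j_t}\ne b_t$''. He inserts the items of $C(P_t)$. The stream has length at most $G+Tq\le m$.

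After round $t$ we have $P_1\prec\dots\prec P_t$. These claims have $u=1$, and all others have $u\le1/(100T)$. An antichain contains at most one $P_r$, so $M\le1.01$. If $A_{j_t}\ne b_t$, then every $v(P_r)$ is $0$ and every other $v(P)$ is at most $1$, so the norm is at most $1.01$. If $A_{j_t}=b_t$, the norm is at least $u(P_t)+v(P_t)=2$. A $1.9$-tracker separates these cases in all rounds. By Lemma~\ref{lem:oi} it uses $\Omega(N\log T)=\Omega(s\log s)$ bits.

\paragraph{One shot is easy}
We obtain ratio $1+O(\eps)$, which suffices after rescaling $\eps$. Store exactly the frequency of every code item and the total of every group. This takes $O((Tq^2+G)\log m)=O(s)$ bits, because $Tq^2=O(s^{5/12}\log^2s)$ and $\log m\le\sqrt s$. It determines $M$ and every $u(P)$.

In each group, run the Misra--Gries algorithm \cite{MG} with $\lceil1/\eps\rceil$ counters. It never overestimates a frequency, and it underestimates by at most $\eps$ times the group total, hence by at most $\eps M$. Identify items by random fingerprints of $O(\log m)$ bits. With probability $0.9$ no two items of the stream share a fingerprint, and we assume this. Let $h:[T]\to[H]$ be an independent uniformly random function, where $H=\lceil40/\eps^3\rceil$. With each stored item, keep the hashes of its $k$ values. For fixed $\eps$, all this takes $O(Gk+T)=O(s)$ bits.

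Say that an item {\em appears} to violate $P$ if it does so when all values, in the item and in $P$, are replaced by their hashes. Let $\hat v(P)$ be the largest counter of a stored item that appears to violate $P$, or $0$ if there is none. For a fixed $P$, we claim that with probability at least $1-2/(\eps H)$,
\begin{equation}
\label{eq:vhat}
|\hat v(P)-v(P)|\le\eps M.
\end{equation}
An apparent violation of an equality is a real one. So $\hat v(P)>v(P)$ requires a hash collision at the single inequality of $P$, for one of the $\lceil1/\eps\rceil$ items stored in that group. In the other direction, fix an item attaining $v(P)$ and an assertion it violates. Then $\hat v(P)<v(P)-\eps M$ requires a collision for this item at this assertion. The stored items do not depend on $h$, so each of these at most $2/\eps$ collisions has probability at most $1/H$. This proves the claim.

For each integer $1\le i\le1/\eps$, take the maximal elements of $\{P:u(P)\ge i\eps M\}$. They form an antichain. There are at most $1/\eps$ of them, since otherwise $\lfloor1/\eps\rfloor+1\le T$ of them would have $u$-values summing to more than $M$. Let $\mathcal T$ be the union of these antichains. It depends only on the stream and has at most $\eps^{-2}$ members. So (\ref{eq:vhat}) holds throughout $\mathcal T$ with probability at least $0.95$. Compute
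\[X=\max\Big\{M,\ \max_{P\in\mathcal T}\big(u(P)+\hat v(P)\big)\Big\}.\]
Then $X\le(1+\eps)\|f\|$. Conversely, consider any claim $P$. If $u(P)<\eps M$, then $u(P)+v(P)\le(1+\eps)M$. Otherwise, taking $i=\lfloor u(P)/(\eps M)\rfloor$ gives a claim $P'\succeq P$ in $\mathcal T$ with $u(P')\ge u(P)-\eps M$. By (\ref{eq:mono}) and (\ref{eq:vhat}), $u(P)+v(P)\le X+2\eps M$. Hence $\|f\|\le(1+2\eps)X$, and we output $(1+2\eps)X$.

\paragraph{The case $s=m$}
Take $k=1$ instead, so that $n=m^{O(1)}$. Redefine $v(P)$ as the maximum, over the assertions of $P$, of the total frequency of the data items that contradict the assertion. We still have (\ref{eq:mono}) and $v(P)\le M$, and the lower bound is unchanged.

For the data items, the algorithm now stores only the number of occurrences of each pair (coordinate, hash value). These $NH$ counters sum to at most $m$, so in unary they take $O(m)$ bits. They determine the group totals. Define $\hat v$ like $v$, using hashed values. Its excess over $v(P)$ is at most the frequency colliding at the inequality of $P$. Its deficit is at most the frequency colliding at an assertion attaining $v(P)$. Both have expectation at most $M/H$, so Markov's inequality gives (\ref{eq:vhat}) with the same probability as before. The rest of the argument is unchanged.
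\end{proof}

\section{Lower bound for tracking monotone functions}
\label{sec:lbfun}

The proof of Theorem~\ref{thm:main} uses homogeneity only in Lemma~\ref{lem:var}. We now show that it cannot be dropped. Note that any function with values in $\{1,2\}$ is subadditive.

\begin{theorem}
\label{thm:lbfun}
For all large $m$ and all integers $\log m\le s\le m$, there is a monotone function $F:\mathbb N^n\to\{1,2\}$, with $\log\log n=O(\log m)$, that a non-uniform one-shot algorithm computes exactly in $O(s)$ bits, while every $1.9$-tracker with failure probability $1/3$ uses $\Omega(s\log m)$ bits.
\end{theorem}

The items will be points on a line, and the $t$-th pair of points will pose an indexing query. Any later point on the same line certifies that the answer was ``unequal''. So a one-shot algorithm has only to check collinearity and answer the last query.

Let $T=\lfloor m/2\rfloor$, $Q=T^s$, $S=\lfloor(s\log T)/20\rfloor$ and $\Gamma=2000\,TQS2^S$. Identify the residues modulo $Q$ with $[T]^s$. We need positive integers $x_1<\dots<x_{2T}\le(20\Gamma^2)^T$ with two properties:
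\begin{itemize}
\item $x_{i+1}\ge2\Gamma x_i$ for all $i$;
\item $p_t=x_{2t}-x_{2t-1}$ is a prime larger than $T$ that divides no $x_i-x_{2t}$ with $i>2t$.
\end{itemize}
To construct them, start from $x_0=1$. At step $t$, pick a prime $p_t\in[8\Gamma^2x_{2t-2},16\Gamma^2x_{2t-2}]$ and then pick $x_{2t-1}\in[2\Gamma x_{2t-2},4\Gamma x_{2t-2}]$. The latter must avoid two residue classes modulo each earlier prime. These classes cover at most a $4T/(8\Gamma^2)<1$ fraction of the range, so a choice exists.

Let $\mathcal L_t$ be the family of lines
\[\ell(x)=z+(x-x_{2t})\big(\lfloor z/x_{2t}\rfloor-r\big),\qquad0\le z<\Gamma x_{2t},\quad0\le r<Q,\]
with $z$ and $r$ integers. Each $z$ receives a {\em label} $(j,c)\in[s]\times[T]$, separately for each $t$. A pair $(y,z)$ is a {\em hit} in round $t$ if coordinate $j$ of $y\bmod Q$ equals $c$, where $(j,c)$ is the label of $z$. A line $\ell\in\mathcal L_t$ is a hit if $(\ell(x_{2t-1}),\ell(x_{2t}))$ is one.

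The lines take far more values at $x_{2t}$ than at all earlier points together. This lets us choose labels that no small-memory procedure can anticipate. The proof is in Appendix~\ref{app:labels}.

\begin{lemma}
\label{lem:labels}
The labels can be chosen so that the following holds for every $t$. Suppose a deterministic procedure reads $\ell(x_1),\dots,\ell(x_{2t})$ in order, keeps $S$ bits between reads, and may raise an alarm after the last read. Then, for $\ell$ uniform in $\mathcal L_t$,
\[\Pr(\text{no alarm}\mid\ell\text{ is a hit})+T\cdot\Pr(\text{alarm}\mid\ell\text{ is not a hit})\ge0.8.\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lbfun}]
An item is a pair $(i,u)\in[2T]\times\mathbb Z^T$ such that, for each $t$, $u_t=\ell(x_i)$ for some $\ell\in\mathcal L_t$, where $\ell$ must be a non-hit if $2t<i$. Items have $m^{O(1)}$ bits. Call a set of items {\em collinear} if the points $(x_i,u)$ lie on the graph of one affine map $\mathbb R\to\mathbb R^T$. Set $F(f)=2$ if the support of $f$ is not collinear, or if it contains items $(2t-1,u)$ and $(2t,u')$ such that $(u_t,u'_t)$ is a hit in round $t$. Otherwise set $F(f)=1$. Both conditions persist under insertions, so $F$ is monotone.

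\paragraph{One shot is easy}
Suppose a collinear set contains $(2t-1,u)$, $(2t,u')$ and an item with index $i>2t$. We claim that $(u_t,u'_t)$ is not a hit. Let $\ell$ be coordinate $t$ of the affine map. By the definition of an item, some non-hit $\ell'\in\mathcal L_t$ has $\ell'(x_i)=\ell(x_i)$. The difference $\Delta=\ell-\ell'$ vanishes at $x_i$ and is an integer at $x_{2t-1}$ and $x_{2t}$. Therefore
\[\Delta(x_{2t-1})-\Delta(x_{2t})=\frac{p_t\,\Delta(x_{2t})}{x_i-x_{2t}}\]
is an integer, and so $x_i-x_{2t}$ divides $\Delta(x_{2t})$. But $|\Delta(x_{2t})|<\Gamma x_{2t}\le x_i-x_{2t}$. Hence $\Delta(x_{2t})=0$ and $\ell=\ell'$, which proves the claim.

It is thus enough to test collinearity and one pair. Let $(i_1,u^1)$ be the first item, and let $(i_2,u^2)$ be the first item with a different index. The stream is collinear exactly when the items before $(i_2,u^2)$ satisfy $u-u^1=0$ and every later item $(i,u)$ satisfies
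\[(x_{i_2}-x_{i_1})(u-u^1)-(x_i-x_{i_1})(u^2-u^1)=0.\]
We check these equations under the linear fingerprint $\phi(u)=\sum_tu_t\rho^t\bmod\pi$. Here $\pi$ is a random prime of $O(\log m)$ bits and $\rho$ is a random residue. We store only $\pi,\rho,i_1,i_2,\phi(u^1)$ and $\phi(u^2)$. The vectors have $T$ entries of $m^{O(1)}$ bits, so the first false equation is detected with probability at least $0.9$.

For an item $(2t-1,u)$ with the largest odd index so far, store the index and a $4$-bit universal hash of each coordinate of $u_t\bmod Q$. For an item $(2t',u')$ with the largest even index, store the index and the label of $u'_{t'}$. If $t=t'$ at the end, test for a hit by comparing hashes. This errs with probability at most $1/16$. The total space is $O(s+\log m)=O(s)$.

\paragraph{Tracking is hard}
Suppose a tracker uses fewer than $S$ bits. With one more bit, it can raise an alarm exactly at the first time its output is at least $2$. Choose independent uniform non-hits $\ell_r\in\mathcal L_r$ for $r\in[T]$, and feed it the items $(i,(\ell_1(x_i),\dots,\ell_T(x_i)))$ for $i=1,\dots,2T$. Here $F=1$ throughout. So for some $t$, the alarm occurs at time $2t$ with probability at most $1/(3T)$.

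Now make $\ell_t$ a uniform hit instead, and stop after $2t$ items. These items are legal, and $F$ becomes $2$ exactly at time $2t$. So the alarm occurs then with probability at least $2/3$. The expression in Lemma~\ref{lem:labels} is therefore at most $2/3$ on average over the other lines and the tracker's coins. Fixing them suitably contradicts the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMS} N.~Alon, Y.~Matias, and M.~Szegedy. The space complexity of approximating the frequency moments. {\em J. Comput. Syst. Sci.}, 58(1):137--147, 1999.

\bibitem{BJWY} O.~Ben-Eliezer, R.~Jayaram, D.~P. Woodruff, and E.~Yogev. A framework for adversarially robust streaming algorithms. In {\em PODS}, 2020. arXiv:2003.14265.

\bibitem{Bla} J.~B{\l}asiok. Optimal streaming and tracking distinct elements with high probability. In {\em SODA}, 2018.

\bibitem{BBCKY} J.~B{\l}asiok, V.~Braverman, S.~R. Chestnut, R.~Krauthgamer, and L.~F. Yang. Streaming symmetric norms via measure concentration. In {\em STOC}, 2017.

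\bibitem{BDN} J.~B{\l}asiok, J.~Ding, and J.~Nelson. Continuous monitoring of $\ell_p$ norms in data streams. In {\em APPROX/RANDOM}, 2017. arXiv:1704.06710.

\bibitem{BPTree} V.~Braverman, S.~R. Chestnut, N.~Ivkin, J.~Nelson, Z.~Wang, and D.~P. Woodruff. BPTree: an $\ell_2$ heavy hitters algorithm using constant memory. In {\em PODS}, 2017. arXiv:1603.00759.

\bibitem{BCIW} V.~Braverman, S.~R. Chestnut, N.~Ivkin, and D.~P. Woodruff. Beating CountSketch for heavy hitters in insertion streams. In {\em STOC}, 2016.

\bibitem{CKS} A.~Chakrabarti, S.~Khot, and X.~Sun. Near-optimal lower bounds on the multi-party communication complexity of set disjointness. In {\em CCC}, 2003.

\bibitem{CLN} C.-N. Chou, Z.~Lei, and P.~Nakkiran. Tracking the $\ell_2$ norm with constant update time. In {\em APPROX/RANDOM}, 2019. arXiv:1807.06479.

\bibitem{Gro} A.~Gronemeier. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. In {\em STACS}, 2009.

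\bibitem{HTY} Z.~Huang, W.~M. Tai, and K.~Yi. Tracking the frequency moments at all times. arXiv:1412.1763, 2014.

\bibitem{JaW} R.~Jayaram and D.~P. Woodruff. Data streams with bounded deletions. In {\em PODS}, 2018.

\bibitem{JW} T.~S. Jayram and D.~P. Woodruff. Optimal bounds for Johnson--Lindenstrauss transforms and streaming problems with subconstant error. {\em ACM Trans. Algorithms}, 9(3), 2013.

\bibitem{KNW} D.~M. Kane, J.~Nelson, and D.~P. Woodruff. An optimal algorithm for the distinct elements problem. In {\em PODS}, 2010.

\bibitem{MG} J.~Misra and D.~Gries. Finding repeated elements. {\em Sci. Comput. Program.}, 2(2):143--152, 1982.

\bibitem{MWY} M.~Molinaro, D.~P. Woodruff, and G.~Yaroslavtsev. Beating the direct sum theorem in communication complexity with implications for sketching. In {\em SODA}, 2013.

\bibitem{SWZ} W.~Swartworth, D.~P. Woodruff, and S.~Zhou. High probability streaming lower bounds for $F_2$ estimation. arXiv:2609.17286, 2026.

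\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:labels}}
\label{app:labels}

\begin{proof}
Fix $t$, and write $a=x_{2t-1}$ and $b=x_{2t}$. We choose the labels independently and uniformly, and take a union bound over the procedure's behavior on its first $2t-1$ reads.

First fix this behavior. For each $z$, exactly $Q$ lines of $\mathcal L_t$ have $\ell(b)=z$. They satisfy $\ell(a)=z-p_t(\lfloor z/b\rfloor-r)$. Since $p_t$ is coprime to $Q$, the vector $A=\ell(a)\bmod Q$ runs once through $[T]^s$. The state after $2t-1$ reads is therefore a function $\sigma=\sigma_z(A)$. For uniform $A$, define
\[\kappa_z(j,c)=\min_\Sigma\Big\{\Pr(\sigma\notin\Sigma\mid A_j=c)+T\cdot\Pr(\sigma\in\Sigma\mid A_j\ne c)\Big\},\]
where $\Sigma$ ranges over sets of states. Taking $\Sigma=\emptyset$ shows that $\kappa_z\in[0,1]$.

Whatever the labels are, exactly a $1/T$ fraction of the lines with $\ell(b)=z$ are hits. So $z$ is uniform both among hits and among non-hits. Thus, for any final decision rule, the expression in the lemma is at least the average over $z$ of $\kappa_z$ at the label of $z$.

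Fix $z$. Let $\Sigma_{j,c}$ attain the minimum, and put $\Lambda_j=\{c:\sigma\in\Sigma_{j,c}\}$. Then
\[\frac1T\sum_c\kappa_z(j,c)\ \ge\ \Pr(A_j\notin\Lambda_j)+\E\,|\Lambda_j\setminus\{A_j\}|\ \ge\ \Pr(\Lambda_j\ne\{A_j\}).\]
By Lemma~\ref{lem:fano}, the average of the last expression over $j$ is at least $1-(S+s)/(s\log T)$. This is at least $0.9$ for large $m$. There are $\Gamma b$ independent labels. By Hoeffding's inequality, the average over $z$ falls below $0.8$ with probability at most
\[\exp(-0.02\,\Gamma b)=\exp(-40\,TQbS2^S).\]

It remains to count the behaviors. For $0\le x\le a$,
\[|\ell(x)|=\big|(z\bmod b)+rb+x(\lfloor z/b\rfloor-r)\big|\le Qb+a\Gamma\le2Qb.\]
So the first $2t-1$ reads involve at most $2T(4Qb+1)\le10TQb$ pairs of a position and a value. After renaming the initial state to $0$, a behavior is a table that gives a new state for each such pair and each old state. There are at most $2^{10TQbS2^S}$ tables. The union bound is less than $1$, so some choice of labels works for all of them.
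\end{proof}

\end{document}
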